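# Counting the facets of the Rural Postman polytope with first and second traversal variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corberán, Plana, Sanchis and Segura formulated the Rural Postman Problem with two binary variables per non-required edge, and found several families of facets of the resulting polytope. We measure how far such families are from a complete description by counting facets. Let $m$ be the number of non-required edges, which are assumed to form a simple 3-connected graph.

If the required edges form one component covering all the vertices, the known inequalities suffice. If they form two components covering all the vertices, linear optimization is still polynomial, but we construct instances with at least $m^{(1/6-o(1))m}$ facets. With $o(m)$ components covering all the vertices there are at most $m^{(1+o(1))m}$ facets, and this is attained with $O(m/\log m)$ components. Over all instances the maximum is $m^{(2+o(1))m}$. Up to the $o(1)$ term, this is also the maximum over all 0/1 polytopes of the same dimension. On every instance we construct, the known families contain only $2^{O(m)}$ inequalities.

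**Keywords:** Rural Postman Problem, facet, polyhedron, 0/1 polytope.

## 1 Introduction

Many exact methods for arc routing problems rely on linear inequalities that are valid for the feasible routes. A basic example is the Rural Postman Problem (RPP) of Orloff [15], which asks for a cheapest closed walk containing a given set of required edges of an undirected graph. Its polyhedral study includes the work of Corberán and Sanchis [10], with general integer variables, and that of Ghiani and Laporte [12], with binary ones.

This paper concerns the polytope 1-RPP($G$) of Corberán, Plana, Sanchis and Segura [8]; see also [9]. Following the model in [7] for the Maximum Benefit Chinese Postman Problem (MBCPP), each non-required edge has one variable for its first traversal and another for its second. In [8], the trivial, connectivity, parity, $p$-connectivity and K-C inequalities are shown to induce facets under suitable conditions.

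It is natural to ask how much of the polytope these families cover, and whether further families of the same kind could complete them, at least when the required edges form few components. We answer by bounding the largest number of facets among instances with $m$ non-required edges. A vertex is *isolated* if it is not the depot and meets no required edge.

| Instances | Lower bound | Upper bound |
|---|---|---|
| Two required components, no isolated vertices | $m^{(1/6-o(1))m}$ | $m^{(1+o(1))m}$ |
| $O(m/\log m)$ required components, no isolated vertices | $m^{(1-o(1))m}$ | $m^{(1+o(1))m}$ |
| All instances | $m^{(2-o(1))m}$ | $m^{(2+o(1))m}$ |

With one required component and no isolated vertices, the inequalities of [8] are complete and there are $2^{O(m)}$ facets. Thus a second component already makes the count superexponential. In the last two rows the constant in the exponent is determined. Isolated vertices double it, because they let us choose the coefficients of the two traversal variables independently.

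We know of no earlier lower bound for an RPP polyhedron that is superexponential in the number of edges. The closest results concern arbitrary 0/1 polytopes of dimension $d$. These have $O((d-2)!)$ facets [11]. Bárány and Pór [2] proved the first superexponential lower bound, and Castillo and Ferroni [5] recently reached $(d-\lceil 2\log_2 d\rceil-1)!$. General 0/1 polytopes can be encoded in routing polytopes [4], but this increases the dimension, and even a constant factor would destroy the sharp constants above. Polynomially solvable problems whose facets need large and varied coefficients are also known [14]. Our two-component result concerns instead the number of facets.

The paper is organized as follows. Section 2 defines the polytope and proves the upper bounds. Section 3 treats two required components, and Section 4 treats many components and isolated vertices. Section 5 contains the conclusions.

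## 2 The 1-RPP polytope

An *instance* is a graph $G=(V,E_R\cup E_{NR})$ with a depot, in which every required edge has a parallel non-required edge and $(V,E_{NR})$ is simple and 3-connected. Put $n=|V|$ and $m=|E_{NR}|$. The *R-connected components* are the components of $(V,E_R)$ other than the isolated vertices. We write $\delta(S)$ for the set of non-required edges with exactly one end in $S$, and $[k]=\{1,\dots,k\}$. Logarithms are to base 2.

A *tour* is a vector $w\in\{0,1,2\}^{E_{NR}}$ with the following property. The multigraph formed by $E_R$ and $w_e$ copies of each $e\in E_{NR}$ has even degrees, and all its edges lie in the component of the depot. The incidence vector $(x,y)$ of a tour has $x_e=1$ exactly when $w_e\ge1$, and $y_e=1$ exactly when $w_e=2$. Thus $w=x+y$, and $z=x-y$ indicates the edges traversed exactly once.

The polytope 1-RPP($G$) is the convex hull of these vectors. We omit the variables of the required edges, which always equal 1. The polytope has full dimension $2m$ [8, Theorem 2]. Let $\varphi(G)$ be its number of facets.

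**Note 1** Each inequality in [8] is determined by its family, an ordered partition of $V$, and a set of non-required edges. Hence there are $O(2^m n^n)$ of them. All the instances constructed below have $n=O(m/\log m)$, so this number is $2^{O(m)}$. The same bound holds there for any family whose members are specified by a bounded number of edge sets and ordered vertex partitions.

**Note 2** Suppose that $(V,E_R)$ is connected, and let $T$ be its set of odd vertices. The $T$-join polytope of $(V,E_{NR})$ is described by $0\le z\le1$ and
$$z(\delta(S)\setminus F)-z(F)\ge 1-|F|,\qquad F\subseteq\delta(S),\quad |F|+|S\cap T| \text{ odd};$$
see [16, Chapter 29]. These are the parity inequalities of [8]. Together with $0\le y\le x\le1$, they describe 1-RPP($G$). Indeed, given a point satisfying them, draw a random $T$-join with mean $z$, and double each edge $e$ outside it with probability $y_e/(1-z_e)$. The result is a random tour with mean $(x,y)$. In particular, $\varphi(G)\le 3m+2^{n+m}$.

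We use two standard facts.

**Lemma 1** *(a) A nonempty face of a polyhedron has at most as many facets as the polyhedron.*

*(b) A full-dimensional polytope in $\mathbb R^D$ with integer vertices and volume $v$ has at most $(D+1)!\,v$ facets.*

**Proof:** Each facet of a face is its intersection with a facet of the polyhedron, which gives (a). For (b), triangulate the polytope using its vertices. There are at most $D!\,v$ simplices, and each facet of the polytope contains a facet of one of them. ∎

**Theorem 1** *Every instance satisfies $\varphi(G)\le(2m+1)!$. If $G$ has $q$ R-connected components and no isolated vertices, then*
$$\varphi(G)\le 2m+(m+q)!\,m^{2q-2}.$$
*The latter bound is $m^{(1+o(1))m}$ when $q=o(m)$.*

**Proof:** The first bound follows from Lemma 1(b). For the second we use the usual exchange argument for minimum spanning trees.

Let $\alpha z+\beta y\ge\alpha_0$ induce a facet different from those given by $y_e\ge0$ and $x_e\le1$. For every $e$, the facet then contains a tour with $w_e=0$ and a tour with $w_e=2$. All tours visit every vertex, so we may add two copies of $e$ to the first one. Hence $\beta_e\ge0$.

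Shrink each R-connected component to a node. Take a spanning tree $\mathcal T$ of the resulting graph of minimum $\beta$-weight, and list its edges by nondecreasing weight. If $e$ joins different nodes, let $f(e)$ be the last listed edge on the path of $\mathcal T$ between them. By minimality, $\beta_{f(e)}\le\beta_e$.

Suppose that $\beta_e>0$, and take a tour in the facet with $w_e=2$. Deleting both copies of $e$ violates the inequality, so it disconnects the tour. Thus some cut contains no required edge and no traversed edge except $e$. In particular, $e$ joins different nodes, and their path in $\mathcal T$ has an edge $f$ in that cut. Doubling $f$ instead of $e$ gives a tour. Therefore $\beta_e\le\beta_f\le\beta_{f(e)}$.

It follows that $\beta_e=0$ inside the components and $\beta_e=\beta_{f(e)}$ between them. The inequality thus depends only on
$$\psi(z,y)=\Big(z,\ \big(y(f^{-1}(g))\big)_{g\in\mathcal T}\Big)\in\mathbb R^{m+q-1}.$$
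As $\psi$ is linear and surjective, the inequality comes from a facet of $\psi(\text{1-RPP}(G))$. This polytope has integer vertices and lies in $[0,1]^m\times[0,m]^{q-1}$. By Lemma 1(b), it has at most $(m+q)!\,m^{q-1}$ facets. Finally, $\psi$ is determined by the ordered tree, for which there are at most $m^{q-1}$ choices. ∎

For the lower bounds it is convenient to specify only the edges that matter. A *pattern* $H=(U,A,B)$ consists of a vertex set $U$ with a depot, required edges $A$ and non-required edges $B$, where $(U,A)$ and $(U,B)$ are each simple. Its tours and the polytope 1-RPP($H$) are defined as above.

**Lemma 2** *If $|A|+|B|+2|U|\le m\le\binom{|U|}{2}$, there is an instance $G$ with vertex set $U$, required edges $A$ and exactly $m$ non-required edges, such that 1-RPP($H$) is a face of 1-RPP($G$).*

**Proof:** Enlarge $B$ to a simple graph with $m$ edges that contains a spanning wheel and an edge parallel to each edge of $A$. Set $x_e=0$ for the added edges. ∎

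## 3 Two R-connected components

Let $\Gamma$ be an acyclic digraph without parallel arcs. It comes with a list of *pairs* $(s_i,t_i)$, $i\in I$, where $s_i\ne t_i$ and $t_i$ is reachable from $s_i$. Define
$$\Pi(\Gamma)=\operatorname{conv}\{(\chi^P,\mathbf e_i):\ i\in I,\ P\text{ is a directed path from }s_i\text{ to }t_i\},$$
where $\chi^P$ is the incidence vector of $P$ and $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^I$. We first show that two components suffice to represent this polytope.

**Lemma 3** *Suppose that $\Gamma$ has $n_\Gamma$ nodes and $m_\Gamma$ arcs. There is a pattern $H$ with two R-connected components, no isolated vertices, and*
$$|A|<|U|=2(n_\Gamma+|I|),\qquad |B|=m_\Gamma+n_\Gamma+3|I|,$$
*such that $\Pi(\Gamma)$ is affinely isomorphic to a face of 1-RPP($H$).*

**Proof:** For each $i$, add to $\Gamma$ a node $\omega_i$ and arcs $(t_i,\omega_i)$ and $(\omega_i,s_i)$. Split every node $v$, old or new, into two vertices $v^-$ and $v^+$. Let $B$ consist of the edges $v^-v^+$ and an edge $u^+v^-$ for each arc $(u,v)$. Put $S=\{\omega_i^-,\omega_i^+:i\in I\}$. Let $A$ consist of a spanning star on $S$ and a spanning star on $U\setminus S$. The depot is arbitrary.

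Both stars have an even number of vertices, so every vertex has odd degree in $A$. Hence
$$w(\delta(v))\ge1\quad(v\in U),\qquad w(\delta(S))\ge2$$
are valid. The tours satisfying all of them with equality are exactly the perfect matchings in $B$ with two edges in $\delta(S)$.

Perfect matchings in $B$ correspond bijectively to families of node-disjoint directed cycles, a node $v$ being unused when $v^-v^+$ is in the matching. Every directed cycle passes through some $\omega_i$, and each used $\omega_i$ contributes two edges to $\delta(S)$. Our matchings therefore correspond to single cycles through exactly one $\omega_i$, that is, to paths from $s_i$ to $t_i$. The correspondence is affine in both directions. ∎

We now construct $\Gamma$ so that almost every arc can independently take any of many lengths. Whichever length is chosen, the arc takes part in a tie between two shortest paths of some pair, and this tie determines its length.

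Three ingredients are known from other settings. Grids in which straight lines are the only shortest paths are used by Coppersmith and Elkin [6]. Changing the coordinates in alternate layers is an idea of Hesse [13]. Avis [1] used ties between shortest paths to prove that metrics are extreme.

**Lemma 4** *Let $r,k\ge2$ be integers and $c=rk$. There is a digraph $\Gamma$ as above, with $O(c^6)$ nodes, $\Theta(c^6)$ pairs and $rc^6+O(c^6)$ arcs, such that $\Pi(\Gamma)$ has at least $k^{rc^6}$ facets. The implied constants are absolute.*

**Proof:** We define $\Gamma$ together with a family of length functions $\ell=\ell_\theta$. The digraph and its pairs do not depend on $\theta$.

*The grid.* Write each $b\in[c]$ as $b=(\nu(b)-1)k+\kappa(b)$, with $\nu(b)\in[r]$ and $\kappa(b)\in[k]$. Let $p$ range over $(\mathbb Z/c^2\mathbb Z)^2$. The grid has nodes $(j,p)$ for $0\le j\le c$, and nodes $(j,p,\nu)$ for $0\le j<c$ and $0\le\nu\le r$. For $0\le j<c$, $a,b\in[c]$ and $\nu\in[r]$, it has the following arcs.

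| Arc | Length |
|---|---|
| $(j,p)\to(j,\,p+(a,0),\,\nu)$ | $c^2a^2+\theta(j,p,a,\nu)$ |
| $(j,p)\to(j,\,p+(a,0),\,0)$ | $c^2a^2$ |
| $(j,p,\nu(b))\to(j+1,\,p+(0,b))$ | $c^2b^2$ |
| $(j,p,0)\to(j+1,\,p+(0,b))$ | $c^2b^2+\kappa(b)$ |

The values $\theta(j,p,a,\nu)\in[k]$ are arbitrary. We call the $rc^6$ arcs in the first row *variable*, and the other $3c^6$ arcs *constant*.

There are exactly two ways to make a *step* $(a,b)$, from $(j,p)$ to $(j+1,p+(a,b))$. Their lengths are
$$c^2(a^2+b^2)+\theta(j,p,a,\nu(b))\qquad\text{and}\qquad c^2(a^2+b^2)+\kappa(b).\tag{1}$$

For all $p$ and all $a,b\in[c]$, include the pair $\big((0,p),\,(c,p+c(a,b))\big)$. Consider a path for this pair, with steps $(a_j,b_j)$. The numbers $\sum_j a_j$ and $ca$ are congruent modulo $c^2$ and lie between $c$ and $c^2$, so they are equal. Similarly, $\sum_j b_j=cb$. Therefore
$$\sum_j(a_j^2+b_j^2)=c(a^2+b^2)+\sum_j\big((a_j-a)^2+(b_j-b)^2\big).$$
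If all steps equal $(a,b)$, the length is at most $c^3(a^2+b^2)+c^2$. Otherwise it is strictly larger than this number. So the shortest paths are those that always make the step $(a,b)$, each time using a cheapest option in (1).

*The ruler.* Disjointly from the grid, add a directed path $\rho_0,\rho_1,\dots,\rho_{c^4+c}$, called the *ruler*, and one separate arc $e_0$. These arcs have length 1. Call the nodes defined so far *ordinary*.

The *reference path* of a constant grid arc $e$ is the part of the ruler from $\rho_0$ to $\rho_{\ell(e)}$. The reference path of a ruler arc is $e_0$. In both cases the arc and its reference path have equal length.

We add the following *auxiliary* nodes and arcs, all the arcs having length 0.

- Add a source $\sigma$ with an arc to every ordinary node, and a sink $\tau$ with an arc from every ordinary node. Include the pair $(\sigma,\tau)$.
- Let $e=(u,v)$ be a constant grid arc or a ruler arc, with reference path from $u'$ to $v'$. Add a source $\sigma_e$ with arcs to $u$ and $u'$, and a sink $\tau_e$ with arcs from $v$ and $v'$. Include the pairs $(\sigma_e,\tau)$, $(\sigma,\tau_e)$ and $(\sigma_e,\tau_e)$.

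No auxiliary node is an inner node of a path, so the paths between grid nodes are unchanged. The digraph is acyclic and has the stated size.

*Ties determine the lengths.* Fix $\theta$. Say that a real function $\ell'$ on the arcs *respects ties* if, for each pair, all its $\ell$-shortest paths have the same $\ell'$-length. Adding a potential difference $\pi(v)-\pi(u)$ to every arc $(u,v)$ preserves this property.

The arcs leaving $\sigma$, together with one fixed arc at each other auxiliary node, form a spanning tree of the underlying graph. A suitable potential makes $\ell'$ vanish on this tree. We claim that
$$\text{if }\ell'\text{ respects ties and vanishes on the tree, then }\ell'=\lambda\ell,\text{ where }\lambda=\ell'(e_0).\tag{2}$$

All the paths $\sigma\to v\to\tau$ are shortest. Hence the arcs entering $\tau$ have equal $\ell'$-length, which must be 0. The pairs $(\sigma_e,\tau)$ and $(\sigma,\tau_e)$ then show, in the same way, that $\ell'$ vanishes on all auxiliary arcs.

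The pair $(\sigma_e,\tau_e)$ has exactly two paths, one through $e$ and one through its reference path. Both are shortest, so $\ell'(e)$ equals the $\ell'$-length of the reference path. This gives $\ell'(e)=\lambda$ on the ruler, and then $\ell'(e)=\lambda\ell(e)$ on the constant grid arcs.

Now let $e$ be the variable arc indexed by $(j,p,a,\nu)$. Choose $b$ with $\nu(b)=\nu$ and $\kappa(b)=\theta(j,p,a,\nu)$, so that the two lengths in (1) coincide. The pair with direction $(a,b)$ that starts at $(0,p-j(a,b))$ has two shortest paths that differ only in the step leaving $(j,p)$. They differ in $e$ and three constant arcs. Their tie gives $\ell'(e)=\lambda\ell(e)$, which proves (2).

*The facets.* Let $d_i$ be the $\ell$-distance from $s_i$ to $t_i$, and write the points of $\Pi(\Gamma)$ as $(\xi,\eta)$. The inequality
$$\ell\xi-\sum_i d_i\eta_i\ge0\tag{3}$$
is valid, and its tight vertices are the shortest paths. Its face is proper, because the path from $\sigma$ to $\tau$ through $e_0$ is not shortest.

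Since $\sum_i\eta_i=1$, every affine function on $\Pi(\Gamma)$ has the form $\ell'\xi-\sum_i d'_i\eta_i$. If it vanishes on the face, then $\ell'$ respects ties. By (2), there are $\lambda$ and $\pi$ with $\ell'(u,v)=\lambda\ell(u,v)+\pi(v)-\pi(u)$ for all arcs. Evaluating on a shortest path gives $d'_i=\lambda d_i+\pi(t_i)-\pi(s_i)$. On $\Pi(\Gamma)$, the function is therefore $\lambda$ times the left-hand side of (3). Hence (3) induces a facet.

If $\theta'$ gives the same facet, then $\ell_{\theta'}$ respects the ties of $\ell_\theta$, vanishes on the tree and has $\ell_{\theta'}(e_0)=1$. By (2), $\theta'=\theta$. There are $k^{rc^6}$ choices of $\theta$. ∎

**Theorem 2** *For every sufficiently large $m$ there is an instance $G$ with $m$ non-required edges, $O(m/\log m)$ vertices, two R-connected components and no isolated vertices, such that*
$$\varphi(G)\ge m^{(1/6-o(1))m}.$$

**Proof:** Lemmas 3 and 4 give a pattern with $|U|=\Theta(c^6)$ and $|A|+|B|+2|U|\le(r+C)c^6$, where $C$ is an absolute constant. Take $r=\lceil\log m\rceil$, and let $k$ be the largest integer with $(r+C)(rk)^6\le m$. Then
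$$k=m^{1/6-o(1)},\qquad rc^6=(1-o(1))m,\qquad |U|=\Theta(m/\log m).$$
Lemma 2 applies, and Lemma 1(a) gives $\varphi(G)\ge k^{rc^6}$. ∎

**Note 3** On these instances any linear function can be minimized over 1-RPP($G$) in polynomial time. Try each edge $e$ between the two components, with $w_e=1$ and with $w_e=2$. Once this is fixed, only the parity conditions remain. They define a minimum-weight $T$-join problem, in which each edge outside the join takes the cheaper of zero and two traversals.

## 4 Many R-connected components and isolated vertices

Fix $\gamma\in\{1,2\}$, which will be the constant in the exponent, and integers $L,N\ge2$. Take $L$ disjoint copies of $K_{N,N}$, called *blocks*. Block $l$ has left vertices $u_{l1},\dots,u_{lN}$ and right vertices $v_{l1},\dots,v_{lN}$. The blocks will contain almost all the edges of our instance.

A *selection* chooses at most one edge in each block and gives it a multiplicity $\nu\in[\gamma]$. We encode it by a 0/1 vector $\xi$ with coordinates $\xi_{e,\nu}$, and denote the set of selections by $X$. For each block vertex $v$, let $s_{v,\nu}\in\{0,1\}$ be the sum of $\xi_{e,\nu}$ over the block edges $e$ at $v$.

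The *class* of the coordinate $(u_{la}v_{lb},\nu)$ is $(a,b,\nu)$. There are $\gamma N^2$ classes, each with one coordinate in every block. Define
$$h(\xi)=\begin{cases}k(k+1)/2&\text{if $\xi$ has $k$ ones and they all lie in one class,}\\ 0&\text{otherwise.}\end{cases}$$

For $\xi\in X$, the binary digits of $h(\xi)$ can be computed from the bits $s_{v,\nu}$ by a Boolean circuit with $O(LN)$ gates of fan-in at most two. For each $(a,\nu)$, take the disjunction of $s_{u_{la},\nu}$ over all blocks, and do the same on the right. The selected coordinates share a class exactly when at most one of these disjunctions is true on each side. Counting the nonempty blocks takes $O(LN)$ gates, and forming $k(k+1)/2$ takes $O(\log^2L)$. We number the output digits $0,\dots,J$, where $J=\lfloor2\log L\rfloor$.

As in Castillo and Ferroni [5], we obtain factorially many facets with the help of logarithmically many extra coordinates. Here the gates also become coordinates, and they could destroy the facets. We prevent this with a variable $\mu$ that can switch the circuit off.

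Let $t$ be a vector of Boolean variables consisting of $\mu$, one variable per gate, and variables $o_0,\dots,o_J$ and $r_{-1},r_0,\dots,r_J$. Let $\Phi(s,t)$ be the conjunction of the following clauses.

- Take the usual constant-size clauses saying that each gate is evaluated correctly and that $o_i$ equals output digit $i$. Add the literal $\neg\mu$ to each of them.
- Take $\mu\vee\neg o_i\vee\neg o_j$ for $0\le j<i\le J$.
- Take $\mu\vee\neg o_i\vee r_i\vee r_j$ for $-1\le j<i\le J$.

The formula has $O(LN)$ variables and literal occurrences. Put
$$Q=\operatorname{conv}\{(\xi,t):\ \xi\in X,\ \Phi(s(\xi),t)\text{ is true}\}.$$

**Lemma 5** *The polytope $Q$ has at least $(L!)^{\gamma N^2}$ facets.*

**Proof:** Let $\alpha$ be any vector whose entries on each class are a permutation of $1,\dots,L$. Then $\alpha\xi\ge h(\xi)$ for all $\xi\in X$. Equality holds when $\xi$ selects the $k$ coordinates of one class with the smallest entries. As $k$ and the class vary, these selections span the whole $\xi$-space.

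We show that
$$\alpha\xi+r_{-1}+\sum_{i=0}^J2^i(r_i-o_i)\ge0\tag{4}$$
induces a facet. If $\mu=1$, then $\sum_i2^io_i=h(\xi)$, and (4) holds. If $\mu=0$, at most one $o_i$ is true. When $o_i$ is true, either $r_i$ is true or all of $r_{-1},\dots,r_{i-1}$ are. These variables contribute at least $2^i$, so (4) holds again.

The origin is a tight point of $Q$. Consider a linear form vanishing on all tight points, and let $\lambda$ be its coefficient of $r_{-1}$. We use the following tight points, in which all unmentioned coordinates are zero.

1. Set one gate variable to 1. This shows that its coefficient is 0.
2. Set $o_i,r_{-1},\dots,r_{i-1}$ to 1, or set $o_i,r_i$ to 1. By induction on $i$, the coefficients of $o_i$ and $r_i$ are $-\lambda2^i$ and $\lambda2^i$.
3. Set $\mu=1$ and evaluate the gates on $\xi=0$. This shows that the coefficient of $\mu$ is 0.
4. Set $\mu=1$, take $\xi\in X$ with $\alpha\xi=h(\xi)$, and evaluate the gates and the $o_i$. As these $\xi$ span, the coefficient vector of $\xi$ is $\lambda\alpha$.

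Thus the tight points span the hyperplane of (4). The point with only $r_{-1}=1$ belongs to $Q$ and is not tight. So $Q$ is full-dimensional and (4) induces a facet. Since the coefficient of $r_{-1}$ is fixed, different vectors $\alpha$ give different facets. ∎

We next realize $Q$ as a face. Each clause is represented by a required cycle that must be reached, much as the colour classes are in [3].

**Lemma 6** *There is a pattern $H$ with $|U|=\Theta(LN)$, $|A|=O(LN)$ and $|B|=LN^2+O(LN)$ such that $Q$ is affinely isomorphic to a face of 1-RPP($H$). If $\gamma=1$, it has no isolated vertices.*

**Proof:** We first extend $\Phi$. For each block $l$, introduce a variable $\varepsilon_l$ and the *block clauses*
$$\varepsilon_l\vee\bigvee_{u,\nu}s_{u,\nu},\qquad \varepsilon_l\vee\bigvee_{v,\nu}s_{v,\nu},\qquad \varepsilon_l\vee\bigvee_u s_{u,1}\vee\bigvee_v s_{v,2}.$$
Here $u$ and $v$ range over the left and right vertices of the block, and the third clause is used only if $\gamma=2$. If $\gamma=2$, also introduce a variable $s'_v$ for each right vertex $v$, with two clauses forcing $s'_v=s_{v,2}$. Finally, add $\zeta\vee\neg\zeta$ for every variable $\zeta$, so that every literal occurs in a clause.

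*The pattern.* The block edges are non-required. For each variable $\zeta$, take a new vertex $a_\zeta$ joined to the depot by a required edge. Two non-required paths $P_\zeta$ and $P_{\neg\zeta}$ start at $a_\zeta$. The path of a literal has one new inner vertex for each clause containing that literal. For each clause, put a required cycle through its inner vertices and two further new vertices.

The path of the positive literal $s_{v,1}$ ends at $v$, for every block vertex $v$. If $\gamma=2$ and $v$ is a right vertex, the paths of the positive literals $s_{v,2}$ and $s'_v$ also end at $v$. All other paths end at the depot.

If $\gamma=1$, add a required cycle through the depot and all block vertices. No vertex is then isolated.

If $\gamma=2$, the block vertices stay isolated. For each left vertex $u$, insert one more inner vertex in the path of $\neg s_{u,2}$, and put it on a required triangle $C_u$ with two new vertices. Join one of those two vertices to $u$ by a non-required edge $g_u$.

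The size is as stated. We reach the desired face in four steps. Each step imposes equality in inequalities that are valid on the face obtained so far.

*Step 1.* Let $e\in P_\zeta$ and $f\in P_{\neg\zeta}$. Consider the vertices between $e$ and $f$ on the side of $a_\zeta$. Only $a_\zeta$ among them has odd required degree, and the only non-required edges leaving this set are $e$ and $f$. Hence $w_e+w_f\ge1$. Impose equality for all such $e$ and $f$.

One of the two paths is now traversed once, and the other is unused. We identify $\zeta$ with the common value of $w$ on $P_\zeta$. A clause cycle can be reached only along the paths of its literals, so all clauses are satisfied.

*Step 2.* The variables of each block clause sum to at least 1. Impose equality. A block is then either *idle*, with all its variables $s$ false, or has exactly two true variables $s_{u,\nu}$ and $s_{v,\nu}$. In the second case $u$ is a left vertex, $v$ is a right vertex, and $\nu$ is the same for both. We say that the block is in *state* $(u,v,\nu)$.

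*Step 3, for $\gamma=2$.* Parity at the end of $g_u$ in $C_u$ makes $w_{g_u}$ even. If $s_{u,2}=1$, the triangle can be reached only through $g_u$. Thus $w_{g_u}\ge2s_{u,2}$. Impose equality.

*Step 4.* Let $E_l$ be the edge set of block $l$. We claim that
$$w(E_l)\ge\sum_{u,\nu}\nu\,s_{u,\nu},\tag{5}$$
where $u$ ranges over its left vertices. There are three cases.

- If the block is idle, (5) is trivial, and equality means that no edge of $E_l$ is used.
- In state $(u,v,1)$, the vertices $u$ and $v$ are the only ones in the block with odd degree outside $E_l$. So $w(E_l)\ge1$, with equality exactly when $uv$ alone is traversed, once.
- In state $(u,v,2)$, all vertices of the block have even degree outside $E_l$, and only $u$ and $v$ have positive degree there. The triangle $C_u$ can reach the depot only along a path from $u$ to $v$ in $E_l$. So $w$ is nonzero on $E_l$ and has even degrees there. Hence $w(E_l)\ge2$, with equality exactly when $uv$ alone is traversed, twice.

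Impose equality in (5). Put $\xi_{e,1}=z_e$ on the block edges and, if $\gamma=2$, put $\xi_{e,2}=y_e$. Every tour in the resulting face gives a selection $\xi$ whose bits $s(\xi)$ agree with the variables $s$, together with a vector $t$ satisfying $\Phi$.

Conversely, such a pair $(\xi,t)$ determines the added variables and all traversals by affine formulas. The resulting multigraph has even degree at every vertex other than the depot, and hence also at the depot. Every traversed path is attached to the depot through its vertex $a_\zeta$. Every clause cycle and every selected block edge meets such a path. If $\gamma=2$, each triangle $C_u$ either meets the traversed path of $\neg s_{u,2}$ or is joined through $g_u$ to a selected edge. We therefore obtain a tour in the face, and the correspondence is affine in both directions. ∎

**Theorem 3** *There is a constant $C$ such that the following holds for $\gamma\in\{1,2\}$ and every sufficiently large $m$. Some instance $G$ with $m$ non-required edges and $O(m/\log m)$ vertices satisfies*
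$$\varphi(G)\ge\left(\frac{m}{C\log^2m}\right)^{\gamma m}.$$
*For $\gamma=1$, the instance has no isolated vertices.*

**Proof:** The pattern of Lemma 6 satisfies $|A|+|B|+2|U|\le L(N^2+C_1N)$ for an absolute constant $C_1$. Take
$$N=\lceil\log m\rceil,\qquad L=\left\lfloor\frac{m}{N^2+C_1N}\right\rfloor.$$
Then $L=\Theta(m/\log^2m)$, $|U|=\Theta(m/\log m)$ and $LN^2=m-O(m/\log m)$. Lemmas 1(a), 2, 5 and 6 give an instance with
$$\varphi(G)\ge(L!)^{\gamma N^2}\ge(L/3)^{\gamma LN^2}\ge(L/3)^{\gamma m}\,2^{-O(m)},$$
as required. ∎

By Theorem 1, the constant $\gamma=2$ in the exponent is best possible among all instances. The constant $\gamma=1$ is best possible among instances with $o(m)$ R-connected components and no isolated vertices.

**Note 4** The lower bounds carry over to two related polyhedra.

First, 1-RPP($G$) is the face of the MBCPP polytope of $G$ [7] given by $x_e=1$ and $y_e=0$ for $e\in E_R$. In Theorem 3 we have $|E_R|=o(m)$. Hence MBCPP polytopes of dimension $d$ can have $d^{(1-o(1))d}$ facets.

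Second, the RPP polyhedron of [10] uses only the variables $w$, with no upper bound. The faces in Lemma 2, Lemma 3 and the case $\gamma=1$ of Lemma 6 can be defined by inequalities in $w$ alone, and their proofs do not use $w\le2$. So Theorem 2 and the case $\gamma=1$ of Theorem 3 also hold for that polyhedron.

## 5 Conclusions

The largest number of facets of a 1-RPP polytope with $m$ non-required edges is $m^{(2+o(1))m}$. Without isolated vertices and with $o(m)$ R-connected components, the best possible constant in the exponent is 1.

The inequalities of [8] describe the polytope when one R-connected component covers all the vertices. Already with two components, adding finitely many families specified by a bounded number of edge sets and vertex partitions cannot complete them. On the instances of Theorem 2, such families account for at most a fraction $m^{-(1/6-o(1))m}$ of the facets.

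For two components and no isolated vertices, we have shown that the logarithm of the maximum number of facets is $\Theta(m\log m)$. We have not determined the leading constant, for which our bounds are $1/6$ and $1$.
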